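# The Sensitivity of Stationary Points for Smooth Non-convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation needs an optimizer whose answer moves little when one record changes. For smooth convex losses, gradient descent finds an $\alpha$-stationary point of the empirical risk with sensitivity $O(1/(n\alpha^2))$ in every dimension. We ask what any algorithm can guarantee without convexity. Two notions that obey the same bound in the convex case turn out to be exponentially far apart. The best dimension-free *expected* stability is $1/(n\alpha^4)$, up to a factor $\log^3(1/\alpha)$. *Worst-case* sensitivity is no better than trivial until $n\ge e^{\Omega(1/\alpha)}$, and neither is the expected stability of any full-batch method. The lower bounds allow unlimited computation and complete knowledge of every loss. The same construction shows that any learning rule needs $\tilde\Omega(\alpha^{-3})$ samples to find a stationary point of the population risk.

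## 1 Introduction

A simple route to differentially private empirical risk minimization (ERM) is to bound how far an optimizer's output can move between neighboring datasets, and then add noise of that scale. Zhang, Zheng, Mou and Wang [1] take this route for smooth convex objectives. They adapt the expected stability analysis of Hardt, Recht and Singer [2] to get a dimension-free worst-case sensitivity bound for gradient descent (GD). For non-convex objectives they switch to a different algorithm, which perturbs every gradient and stops at a random round.

Later work on stability mostly concerns convex losses or particular algorithms. Chen, Jin and Yu [3] study the trade-off between stability and convergence under convexity. Attia and Koren [4] show that Nesterov's method is exponentially unstable. Amir et al. [5] separate full-batch from stochastic methods for non-smooth convex losses. Without convexity, the bound of [2] uses step sizes of order $1/t$, which give no polynomial rate of convergence. Charles and Papailiopoulos [6] give a non-convex example on which GD is unstable and stochastic gradient descent is stable. None of these results says how stable the *task* of finding a stationary point is. This leaves two questions.

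1. Does some algorithm find stationary points with a sensitivity bound like that of [1], polynomial in the accuracy and free of the dimension?
2. If only expected stability is required, what is the best possible bound?

Our contributions are the following.

1. We answer the first question negatively, even for randomized algorithms that may fail with probability $1/2$.
2. We answer the second up to logarithms, and show that no full-batch method comes close to the optimum.
3. We determine, up to logarithms, the dimension-free sample complexity of population stationary points for unrestricted learning rules.

**Comparison with existing results.** Table 1 summarizes the bounds. The upper bounds are standard, and our contribution is the last column. Arjevani et al. [7] proved an $\Omega(\alpha^{-3})$ bound on the number of gradient queries under mean-squared smoothness. Their argument hides information from local queries, so it does not apply to a learner who reads each loss in full. For such learners the best lower bound we know of is of order $\alpha^{-2}$ [8].

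| | Convex, upper | Non-convex, upper | Non-convex, lower (ours) |
|---|---|---|---|
| Expected stability | $O(\alpha^{-2}/n)$ [1] | $O(\alpha^{-4}/n)$ | $\tilde\Omega(\alpha^{-4}/n)$ |
| Expected stability, full batch | $O(\alpha^{-2}/n)$ [1] | $e^{O(1/\alpha^2)}/n$ | $e^{\Omega(1/\alpha)}/n$ |
| Worst-case sensitivity | $O(\alpha^{-2}/n)$ [1] | $e^{O(1/\alpha^2)}/n$ | $e^{\Omega(1/\alpha)}/n$ |
| Samples | $\tilde O(\alpha^{-2})$ [8] | $O(\alpha^{-3})$ [9] | $\tilde\Omega(\alpha^{-3})$ |

*Table 1: Dimension-free bounds. The first three rows are for large $n$.*

Our proof borrows two ideas. Tracing the records behind an estimate, and then making them useless, comes from interactive fingerprinting [10, 11]. We make this non-interactive by using gentle measurement of many copies of a vector, whose connection with privacy was developed by Aaronson and Rothblum [12].

## 2 Preliminaries

### 2.1 Setting

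For $S=(\xi_1,\dots,\xi_n)$ and $w\in\mathbb R^d$, let $F(w,S)=\frac1n\sum_i f(w,\xi_i)$.

**Assumption 1.** Each $f(\cdot,\xi)$ is nonnegative and $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $f(0,\xi)\le1$.

An algorithm is any measurable map $\mathcal A(S,\sigma)$, where $\sigma$ is a random seed. It may depend on $f$. It is *$\alpha$-accurate* if for every $S$,
$$\Pr_\sigma\big[\|\nabla F(\mathcal A(S,\sigma),S)\|\le\alpha\big]\ge\tfrac12 .$$
It is *full-batch* if it depends on $S$ only through the function $F(\cdot,S)$. This permits injected noise, higher derivatives and global search.

The letters $c,C$ denote positive absolute constants that may change between uses.

### 2.2 Stability and Sensitivity

Write $S\sim S'$ if the datasets differ in one record.

**Definition 1.** The *expected stability* and the *sensitivity* of $\mathcal A$ are
$$\bar\Delta(\mathcal A)=\sup_{S\sim S'}\mathbb E_\sigma\|\mathcal A(S,\sigma)-\mathcal A(S',\sigma)\|,\qquad \Delta(\mathcal A)=\sup_{S\sim S'}\sup_\sigma\|\mathcal A(S,\sigma)-\mathcal A(S',\sigma)\| .$$

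The first is the quantity analyzed in [2]. Output perturbation calibrates its noise to the second.

## 3 Main Results

Throughout, $\alpha$ is below a small absolute constant. Complete proofs are in the appendix.

### 3.1 Expected stability

The upper bound comes from SPIDER [9] with normalized steps and a random stopping round.

**Algorithm 1.** Let $q=\lceil10/\alpha\rceil$ and $w_0=0$. For $t=0,\dots,q^2-1$, drawing records independently and uniformly from $S$:

1. If $q$ divides $t$, let $v_t$ be the mean of $\nabla f(w_t,\xi)$ over $q^2$ draws.
2. Otherwise, let $v_t$ be $v_{t-1}$ plus the mean of $\nabla f(w_t,\xi)-\nabla f(w_{t-1},\xi)$ over $q$ draws.
3. Set $w_{t+1}=w_t-v_t/(q\|v_t\|)$, with no move if $v_t=0$.

Return $w_R$ for $R$ uniform on $\{0,\dots,q^2-1\}$.

**Theorem 1.** Under Assumption 1, Algorithm 1 is $\alpha$-accurate and has $\bar\Delta\le C/(n\alpha^4)$.

**Theorem 2.** For every $n\ge\alpha^{-4}$ there are a dimension $d$ and a loss satisfying Assumption 1 for which every $\alpha$-accurate algorithm has
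$$\bar\Delta(\mathcal A)\ge\frac{c}{n\alpha^4\log^3(1/\alpha)} .$$

*Proof Sketch.* A stationary point must encode about $1/\alpha$ successive estimates of hidden unit vectors. Each estimate needs about $\alpha^{-2}$ records, and a record used for one estimate is useless for later ones. The loss lives on a manifold that magnifies small changes in the estimates. Replacing any of the roughly $\alpha^{-3}$ used records therefore moves the output by about $1/\alpha$. A periodic extra coordinate removes the stationary points that correspond to poor estimates.

### 3.2 Worst-case sensitivity

**Theorem 3.** Under Assumption 1, GD with unit step size, stopped at a uniformly random round below $\lceil4/\alpha^2\rceil$, is $\alpha$-accurate and has $\Delta\le\min\{C/\alpha,\ e^{C/\alpha^2}/n\}$.

**Theorem 4.** For every $n\ge\alpha^{-4}$ there are a dimension $d$ and a loss satisfying Assumption 1 for which every $\alpha$-accurate algorithm has
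$$\Delta(\mathcal A)\ge\frac c\alpha\min\Big\{1,\frac{e^{c/\alpha}}n\Big\}.$$
If $\mathcal A$ is full-batch, the same bound holds for $\bar\Delta(\mathcal A)$.

*Proof Sketch.* We use one estimate and spend the entire construction magnifying it. Some record must influence the estimate, and for a full-batch method a constant fraction of them do.

Thus a dimension-free guarantee $\bar\Delta\le1$ is possible down to accuracy $\alpha=\tilde\Theta(n^{-1/4})$, while $\Delta\le1$ forces $\alpha=\Omega(1/\log n)$.

### 3.3 Population risk

Run on fresh samples, Algorithm 1 finds an $\alpha$-stationary point of $\mathbb E_\xi f(\cdot,\xi)$ from $O(\alpha^{-3})$ samples. Reusing samples or reading them in full saves at most logarithms.

**Theorem 5.** There are a dimension $d$ and a loss satisfying Assumption 1 with the following property. For every learning rule that receives at most $c\alpha^{-3}/\log^3(1/\alpha)$ independent samples, there is a distribution on which its output $w$ has $\|\nabla\mathbb E_\xi f(w,\xi)\|>\alpha$ with probability at least $3/4$.

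## 4 Conclusion

The sensitivity lemma of [1] has no polynomial, dimension-free analogue for non-convex objectives, whichever optimizer is used. Expected stability does have one, with optimal exponent $4$, but it requires access to individual records.

Three gaps remain. Theorems 1 and 2 differ by logarithms. Theorems 3 and 4 have $1/\alpha^2$ and $1/\alpha$ in their exponents. Finally, our dimensions are finite but enormous, so the results do not rule out output perturbation when $d$ is polynomial in $n$.

## A Appendix

Matrices and higher derivatives are measured in operator norm. Fix $\epsilon=1/200$ and a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### A.1 Proofs of Theorems 1 and 3

In Algorithm 1, the error $v_t-\nabla F(w_t)$ is a sum of martingale differences since the last restart. Its second moment is at most $q^{-2}+q\cdot q^{-3}=2q^{-2}$. Smoothness gives
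$$F(w_{t+1})\le F(w_t)-\tfrac1q\|\nabla F(w_t)\|+\tfrac2q\|v_t-\nabla F(w_t)\|+\tfrac1{2q^2}.$$
Summing yields $\mathbb E\|\nabla F(w_R)\|\le5/q\le\alpha/2$, and Markov's inequality gives accuracy. There are at most $2q^3$ draws, and $\|w_R\|\le q$. Two neighboring runs agree unless the changed record is drawn, so $\bar\Delta\le4q^4/n$.

For GD started at $0$ with $T=\lceil4/\alpha^2\rceil$, we have $\sum_{t<T}\|\nabla F(w_t)\|^2\le2$. This gives accuracy and $\|w_R\|\le\sqrt{2T}$. Neighboring runs satisfy $\|w_{t+1}-w'_{t+1}\|\le2\|w_t-w'_t\|+2/n$, so $\Delta\le2^{T+1}/n$. ∎

### A.2 Removing stationary points of high value

**Lemma 1.** Let $B\ge1$ be an absolute constant and let $R_0\ge1$. Suppose each $f_0(\cdot,\xi)$ has value, gradient and Hessian bounded by $B$, vanishes at $0$, and equals $1$ for $\|w\|\ge R_0$. Then there is a loss $f((w,\theta),\xi)$, with one more coordinate and affine in $f_0$, that satisfies Assumption 1 and has the following property. Let $F_0,F$ be the means under any distribution of $\xi$. If $\alpha\le c/R_0$ and $\|\nabla F(w,\theta)\|\le\alpha$, then
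$$F_0(w)\le14\epsilon,\qquad\|\nabla F_0(w)\|\le C\alpha .$$

*Proof.* Define
$$Q=\epsilon\tanh\big(\sqrt{1+\|w\|^2}/R_0\big),\qquad P=B\,\zeta(B^2\|w\|^2/\epsilon^2),\qquad W=\int_0^{\|w\|}\zeta(z-R_0)\,dz .$$
These are nondecreasing in $\|w\|$, and $f_0\le P+\epsilon$. The radial derivative of $Q+W$ is at least $c\min\{1,\|w\|\}/R_0$. Put
$$V_0=f_0,\quad V_1=\tfrac\epsilon Bf_0+7\epsilon,\quad V_2=Q+5\epsilon,\quad V_3=Q+P+5\epsilon,\quad V_4=f_0+4\epsilon .$$
For $i\in\{0,1,2,3\}$ and $z\in[0,1]$, let
$$\hat f(w,i+z)=(1-\zeta(z))V_i+\zeta(z)V_{i+1}-\epsilon(i+z)+W .$$
This extends to a function of period $4$ in $\theta$ that has bounded gradient and Hessian, is bounded below, and vanishes at the origin. Take $f=(\hat f+C)/C'$ with $C'$ a large enough constant.

Now average over $\xi$. The $\theta$-derivative of $\hat f$ is $\zeta'(z)(V_{i+1}-V_i)-\epsilon$, so an $\alpha$-stationary point has $V_{i+1}-V_i\ge c$.

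- The cases $i=1,3$ are impossible, since $V_2\le V_1$ and $V_4\le V_3$.
- If $i=2$, then $P\ge c$, so $\|w\|\ge c$. The radial derivative is then at least $c/R_0$, which is excluded by the bound on $\alpha$.
- If $i=0$, then $(1-\epsilon/B)F_0\le7\epsilon$, so $F_0\le14\epsilon$ and $\|w\|<R_0$. There the $w$-gradient of $\hat f$ is $\nabla F_0$ times a factor of at least $\epsilon/B$. ∎

### A.3 An expanding manifold

The construction has parameters $m\ge1$ and $\Lambda$, a large power of two. Set
$$k=\Lambda^4,\qquad2^\ell=4k,\qquad J=m\ell,\qquad\gamma=\frac1{4m},\qquad s_t=(t-1)\ell\quad(1\le t\le m+1).$$

A *branch* is a tuple $x=(x_1,\dots,x_m)$ of unit vectors $x_t\in\mathbb R^{d_t}$. The $d_t$ are chosen later, and no constant depends on them. For integers $0\le j\le J$, define
$$\omega_{tj}=2^{\max\{j-s_t,0\}},\qquad\rho_j(x,x')^2=\sum_t\omega_{tj}^2\|x_t-x_t'\|^2,\qquad T_j(x)=\bigotimes_t\Big(\tfrac{(1,x_t)}{\sqrt2}\Big)^{\otimes\omega_{tj}^2}.$$
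Each $T_j(x)$ is a unit vector, and
$$\langle T_j(x),T_j(x')\rangle=\prod_t\Big(1-\tfrac14\|x_t-x_t'\|^2\Big)^{\omega_{tj}^2}\le e^{-\rho_j(x,x')^2/4}.\tag{1}$$

Let $\chi_0=1$, let $\chi_j(s)=\zeta(s-j+2)\zeta(j+2-s)$ for $0<j<J$, and let $\chi_J(s)=(s-J+2)\zeta(s-J+2)$. Let $\mathcal M$ be the image of the injective map
$$\Phi(s,x)=\big(s,\ \chi_0(s)T_0(x),\dots,\chi_J(s)T_J(x)\big),\qquad s\in\mathbb R .$$
This is a closed set. Let $\pi(w)$ be a measurably chosen nearest point of $\mathcal M$ to $w$.

Write $j(s)$ for an integer of $[0,J]$ nearest to $s$, and $\lambda(s)=\chi_{j(s)}(s)\ge1$. The *chart* at $(s,x)$, with $j=j(s)$ and $\lambda=\lambda(s)$, is
$$\varphi(b)=\Phi(s+b_0,x(b)),\qquad x_t(b)=\frac{x_t+b_t/(\lambda\omega_{tj})}{\sqrt{1+\|b_t\|^2/(\lambda\omega_{tj})^2}},$$
where $b=(b_0,\dots,b_m)$, $b_t\perp x_t$ and $\|b\|\le1/4$.

**Lemma 2.** There is an absolute constant $r>0$ such that the following hold.

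(a) If $\|\Phi(s,x)-\Phi(s',x')\|\le4r\lambda(s)$, then $\rho_{j(s)}(x,x')\le1$.

(b) Let $H:\mathcal M\to\mathbb R$ have first and second derivatives $O(1)$ in every chart. Within distance $2r$ of $\mathcal M$, the functions $H\circ\pi$ and $\operatorname{dist}(\cdot,\mathcal M)^2$ have first and second derivatives $O(1)$. There $\nabla(H\circ\pi)(w)$ is orthogonal to $w-\pi(w)$, and its norm is at least $c$ times that of the chart gradient of $H$ at $\pi(w)$.

*Proof.* Suppose $E:=\|\Phi(s,x)-\Phi(s',x')\|\le\lambda/3$. Then $|s-s'|\le\lambda/3$, which gives $\chi_j(s')\ge\lambda/2$. By (1),
$$E^2\ge\chi_j(s)\chi_j(s')\|T_j(x)-T_j(x')\|^2\ge\lambda^2\big(1-e^{-\rho_j^2/4}\big).$$
Therefore
$$|s-s'|+\lambda\rho_j(x,x')\le CE.\tag{2}$$
This proves (a). It also shows that the singular values of $D\varphi(0)$ are at least $c$, and that each point of $\mathcal M$ at distance $E\le c$ from $\varphi(0)$ is $\varphi(b)$ for some $\|b\|\le CE$.

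Next we bound the derivatives of $\varphi$. On a chart, $\chi_{j'}$ vanishes unless $j'=0$ or $|j'-j|\le3$. For those $j'$ we have $\omega_{tj'}\le8\omega_{tj}$ and $\chi_{j'}\le C\lambda$.

Fix $b$ and a unit direction $v$. The map $z\mapsto x_t(b+zv)$ extends holomorphically to $|z|\le1/4$, where it varies by at most $C\|v_t\|/(\lambda\omega_{tj})$. By the product formula in (1), the holomorphic extension of
$$(z,z')\mapsto\langle T_{j'}(x(b+zv)),T_{j'}(x(b+z'v))\rangle$$
is within $C/\lambda^2$ of $1$. Its derivative $\partial_z^p\partial_{z'}^p$ at $0$ is $\|\partial_v^pT_{j'}\|^2$. Cauchy's estimate and polarization bound the derivatives of $T_{j'}$ of orders $1$ to $3$ by $C/\lambda$. Those of $\varphi$ are therefore at most $C$.

If $\|w-\varphi(0)\|\le2r$, every nearest point to $w$ is $\varphi(b)$ with $\|b\|\le Cr$. For small $r$, the Hessian
$$\mathsf H=D\varphi^\top D\varphi-\langle w-\varphi,D^2\varphi\rangle$$
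of $b\mapsto\frac12\|w-\varphi(b)\|^2$ lies between $cI$ and $CI$ on this ball. So the minimizer $b(w)$ is unique. The implicit function theorem gives $Db=\mathsf H^{-1}D\varphi^\top$, and differentiating again gives $\|D^2b\|\le C$. Part (b) follows from
$$\nabla(H\circ\pi)=D\varphi\,\mathsf H^{-1}\nabla(H\circ\varphi),\qquad\nabla\operatorname{dist}^2=2(w-\pi(w)).\qquad∎$$

### A.4 The loss

Define unit vectors depending on the branch by $\psi_1=1$ and
$$\psi_t=\bigotimes_{q<t}v_q^{\otimes k^{t-q}},\qquad v_q=\frac{(\psi_q,x_q)}{\sqrt2}.$$
Thus $\psi_t$ depends only on $x_1,\dots,x_{t-1}$. A *record* is a tuple $\xi=(G_1,\dots,G_m)$ of matrices of norm at most $2$. Its *scores* are
$$y_t(x)=\langle x_t,G_t\psi_t\rangle .$$

Fix a branch $e=(e_1,\dots,e_m)$ and let $\phi_t(s)=\frac\pi2\zeta(s-s_t)$. Fix a smooth function $\mathrm{cl}:\mathbb R\to[-4,4]$ that is the identity on $[-3,3]$, with $0\le\mathrm{cl}'\le1$ and $\mathrm{cl}''$ bounded. Define
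$$h(s,x)=-\frac{\epsilon s}J+\mathrm{cl}\Big(\sum_t\big[\gamma-\gamma\cos\phi_t(s)\langle e_t,x_t\rangle-\sin\phi_t(s)\,y_t(x)\big]\Big).$$

**Lemma 3.** If $s_t\le j$, then $|y_t(x)-y_t(x')|\le4\rho_j(x,x')/\omega_{tj}$. The first and second derivatives of $h$ are $O(1)$ in every chart.

*Proof.* For nonnegative numbers, induction gives
$$L_t\le\sum_{q<t}k^{t-q}(L_q+\eta_q)\ \text{ for all }t\quad\Longrightarrow\quad L_t\le\sum_{q<t}(2k)^{t-q}\eta_q.\tag{3}$$
Apply this with $L_t=\|\psi_t-\psi_t'\|$ and $\eta_q=\|x_q-x_q'\|\le\rho_j/\omega_{qj}$. Since $\omega_{qj}=(4k)^{t-q}\omega_{tj}$, the first claim follows.

On a chart, $y_t$ occurs in $h$ only if $s_t\le j$. Along a complex line $b+zv$ with $|z|\le\omega_{tj}/4$, each $x_q$ with $q\le t$ is holomorphic, and $\log_+\|x_q\|\le C(4k)^{q-t}$. Applying (3) to the positive parts of the logarithms of the norms gives $\|\psi_t\|\le C$, and so $|y_t|\le C$. By Cauchy's estimate, the first two derivatives of $y_t$ are at most $C/\omega_{tj}$. These bounds sum to $O(1)$.

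The terms with $e_t$ contribute $O(\gamma m)$. At each $s$, at most one $\phi_t$ has nonzero derivatives. ∎

Move the origin to $\Phi(0,e)$. With $(s,x)$ the coordinates of $\pi(w)$, set
$$f_0(w,\xi)=1-\zeta\Big(2-\frac{2\operatorname{dist}(w,\mathcal M)^2}{r^2}\Big)\,\zeta(s+1)\,\zeta(3J+1-s)\,\big(1-h(s,x)\big).$$
By Lemmas 2 and 3, Lemma 1 applies with $R_0=CJ$. **Our loss is the resulting $f$.** From now on we assume $\alpha\le c_0/J$ for a small constant $c_0$, and we drop the coordinate $\theta$ from outputs.

**Lemma 4.** Let $\bar h$ be the mean of $h$ under a distribution of records. An $\alpha$-stationary point of the mean loss lies within $r$ of $\mathcal M$, and one of the following holds.

- *Middle case:* $s\in[s_t,s_t+1]$ for some $t\le m$, and $|\partial_s\bar h|+\|\nabla_{x_t}\bar h\|\le C\alpha$, where the gradient is taken on the sphere.
- *End case:* $s\in[3J,3J+1]$ and $\bar h\le14\epsilon$. In this case we set $t=m+1$.

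*Proof.* By Lemma 1, $F_0\le14\epsilon$. Hence $\bar h\le14\epsilon$, and the product of the three cutoffs is at least $1/6$. The gradient of the first cutoff is parallel to $w-\pi(w)$. By Lemma 2(b), the chart gradient of $\zeta(s+1)\zeta(3J+1-s)(1-\bar h)$ is therefore at most $C\alpha$.

For $s\le3J$ outside the intervals $[s_t,s_t+1]$, $t\le m$, the $s$-derivative of this function is at least $\epsilon/(6J)$, which is too large. Inside such an interval, both cutoffs in $s$ equal $1$, and $\lambda=1$ and $\omega_{tj}\le2$. ∎

### A.5 Random records

Let $\kappa(y)$ have coordinates $\kappa_i(y)=\cos(\frac\pi2(y-i))\mathbf 1\{|y-i|\le1\}$ for $i\in\mathbb Z$. It is a unit vector and is $2$-Lipschitz in $y$. Moreover $\kappa(y)\perp\kappa(y')$ when $|y-y'|\ge2$. Put
$$K_t(y)=\bigotimes_{q<t}\kappa(\Lambda^{t-q}y_q).$$
Scores lie in $[-2,2]$, so only finitely many coordinates are needed.

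**Lemma 5.** There is a linear isometry $M_t$, determined by $G_1,\dots,G_{t-1}$, such that for every branch and every unit vector $K$,
$$\|M_t\psi_t-\psi_t\otimes K_t(y)\|\le\frac8\Lambda,\qquad\|M_t^\top(\psi_t\otimes K)-\langle K_t(y),K\rangle\psi_t\|\le\frac8\Lambda .$$

*Proof.* We have $y_q=\langle v_q,A_qv_q\rangle$, where $A_q=\begin{pmatrix}0&G_q^\top\\G_q&0\end{pmatrix}$. Let $\bar A_q$ be the average of $A_q$ over the $k^{t-q}$ tensor factors that hold $v_q$. These operators commute. On a joint eigenvector $g$ with eigenvalue tuple $y^g$, define $M_tg=g\otimes K_t(y^g)$. This is an isometry.

Draw $g$ from an orthonormal joint eigenbasis with probability $\langle g,\psi_t\rangle^2$. Then $y_q^g$ is an average of $k^{t-q}$ independent variables in $[-2,2]$ with mean $y_q$. Both norms in the statement are at most
$$\big(\mathbb E\|K_t(y^g)-K_t(y)\|^2\big)^{1/2}\le\sum_{q<t}2\Lambda^{t-q}\cdot2k^{-(t-q)/2}\le8/\Lambda.\qquad∎$$

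Draw hidden matrices $U_t$ with $d_t$ rows and independent $\mathcal N(0,1/d_t)$ entries. Given $U=(U_1,\dots,U_m)$, the distribution $\mathcal D_U$ generates a record successively by
$$G_t=\gamma U_tM_t+Z_t,$$
where $Z_t$ has fresh $\mathcal N(0,1/d_t)$ entries. If the norm exceeds $2$, the matrix is rescaled to norm $2$. Let $y_t^*(x)$ be the mean of $y_t(x)$ under $\mathcal D_U$.

Draw $N$ independent records from $\mathcal D_U$, where
$$C_0J^2\le N\le\Lambda/C_0\tag{4}$$
for a large constant $C_0$. A subscript $i$ refers to record $i$. Let $x$ be the branch of an algorithm's output on these records.

Call an error *negligible* if it can be made smaller than any prescribed function of $(m,\Lambda,N)$, with as small a failure probability, by choosing $d_1,d_2,\dots$ successively large. The choice must not depend on the algorithm. We use three facts.

**(F1)** *The columns of $[e_t,U_t,Z_{1t},\dots,Z_{Nt}]$ are orthonormal up to a negligible error.* Indeed, their number depends only on earlier dimensions. In particular, rescaling has negligible probability.

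**(F2)** *If all $\|U_t\|\le2$, then for each fixed branch and a fresh record, $y_t-y_t^*$ is negligible, uniformly in the branch.* The blocks of $M_t$ are products of operators $\kappa_i(\Lambda^{t-q}\bar A_q)$, and their number does not depend on the dimensions. Approximating $\kappa_i$ by polynomials shows that $M_t$ is uniformly continuous in $G_1,\dots,G_{t-1}$, with a dimension-free modulus. By induction, $y_t$ has a dimension-free modulus of continuity in $(Z_1,\dots,Z_t)$ for the Frobenius norm. All entries have variance at most $1/\min_q d_q$, so Gaussian concentration proves the claim.

**(F3)** *The vector $U_t^\top x_t-\gamma\sum_iM_{it}Z_{it}^\top x_t$ is negligible.* Condition on the earlier stages, and let $Y=U_t-\gamma\sum_iZ_{it}M_{it}^\top$. The Gaussian matrices $Y$ and $\gamma U_tM_{it}+Z_{it}$ are uncorrelated: the cross-covariance of corresponding rows is $(\gamma M_{it}-\gamma M_{it})/d_t$. Later stages use stage $t$ only through the $G_{it}$. So $Y$ is conditionally independent of the records, and hence of $x_t$. Thus $\mathbb E\|Y^\top x_t\|^2$ is at most $(1+N)/d_t$ times the number of columns of $Y$.

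We choose the dimensions so that all uses of negligible errors below fail with total probability at most $1/4$, and we work outside that event.

At the output branch, define
$$u_t=U_t\big(\psi_t\otimes K_t(y^*)\big),\qquad D_t=\sum_{q<t}\Lambda^{t-q}|y_q-y_q^*| .$$
Here $D_t$ depends on the record, and
$$D_1=0,\qquad D_{t+1}=\Lambda\big(D_t+|y_t-y_t^*|\big).$$
Lemma 5 gives, for a record that was not rescaled,
$$G_t\psi_t=\gamma u_t+Z_t\psi_t+O\big(\gamma\min\{1,D_t+1/\Lambda\}\big).\tag{5}$$
For a fresh record, $D_t$ and $\langle x_t,Z_t\psi_t\rangle$ are negligible. Hence
$$y_t^*=\gamma\langle x_t,u_t\rangle+O(\gamma/\Lambda).\tag{6}$$
Put $a_{it}=\langle x_t,Z_{it}\psi_t\rangle$. By (F1), (5), (6) and the recursion for $D_t$,
$$\sum_ia_{it}^2\le4,\qquad|a_{it}|\le C(D_{i,t+1}+1)/\Lambda.\tag{7}$$

### A.6 Stationary points expose records

Let $\mathcal P$ be either $\mathcal D_U$ or an empirical distribution on the $N$ records with weights $p_i\in[\frac1{2N},\frac2N]$. Suppose the output is $\alpha$-stationary for $\mathcal P$, and let $t$ be as in Lemma 4. Call a record *exposed* if $D_t>1/\Lambda$. Let $\nu$ be the $\mathcal P$-mass of exposed records.

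**Lemma 6.** In the middle case, $\nu\ge c/\ell$. In the end case, either $\nu\ge c$ or $\sum_qy_q^*\ge1/8$.

*Proof.* Consider the middle case. For an unexposed record, (6) bounds the argument of $\mathrm{cl}$ in absolute value by $2\gamma m+2+O(1/\Lambda)\le3$. So $\mathrm{cl}'=1$ there. Let $\bar c=\mathbb E_{\mathcal P}[\mathrm{cl}']$ and $\bar g=\mathbb E_{\mathcal P}[\mathrm{cl}'\,G_t\psi_t]$.

We have $\|\mathbb E_{\mathcal P}[\mathrm{cl}'Z_t\psi_t]\|\le C/\sqrt N$. In the empirical case this follows from (F1). In the population case, Cauchy–Schwarz bounds the norm by $d_t^{-1/2}$. With (5), we obtain
$$|\bar c-1|\le\nu,\qquad\|\bar g-\gamma u_t\|\le C(\gamma\nu+N^{-1/2}).$$

Let $p(\phi)=\gamma\bar c\cos\phi\;e_t+\sin\phi\;\bar g$. Later scores do not yet occur in $h$. So at $\phi=\phi_t(s)$,
$$\partial_s\bar h=-\epsilon/J-\phi_t'(s)\langle p',x_t\rangle,\qquad\nabla_{x_t}\bar h=-p+\langle p,x_t\rangle x_t .$$
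If $p$ and $p'$ were orthogonal and of equal length, we would have $|\langle p',x_t\rangle|\le\|p-\langle p,x_t\rangle x_t\|$. By (F1), $e_t$ and $u_t$ are orthonormal up to a negligible error, so this inequality holds up to $C(\gamma\nu+N^{-1/2})$. Lemma 4 now gives
$$\epsilon/J\le C\big(\alpha+\gamma\nu+N^{-1/2}\big).$$
By (4) and $\alpha\le c_0/J$, we conclude that $\nu\ge c/(\gamma J)\ge c/\ell$.

In the end case, $h\ge-4\epsilon+\mathrm{cl}(\frac14-\sum_qy_q)$. If $\sum_qy_q^*<1/8$, then
$$14\epsilon\ge\bar h\ge-4\epsilon+(1-\nu)\big(\tfrac18-\tfrac1\Lambda\big)-4\nu .$$
Since $18\epsilon<1/8$, this forces $\nu\ge c$. ∎

**Lemma 7.** If $\sum_qy_q^*\ge1/8$, then at least $m^3/4$ of the $N$ records have $D_{i,m+1}\ge2m$.

*Proof.* By (F3) and the second bound of Lemma 5,
$$\langle x_q,u_q\rangle=\gamma\sum_i\langle K_q(y_i),K_q(y^*)\rangle\,a_{iq}+O(\gamma N/\Lambda).$$
Split the records into three groups.

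- If $D_{iq}\ge2m$, one pair of tensor factors is orthogonal, so the term vanishes.
- If $D_{i,q+1}<2m$, then $|a_{iq}|\le Cm/\Lambda$ by (7).
- The remaining records have $D_{iq}<2m\le D_{i,q+1}$. If there are $n_q$ of them, their terms sum to at most $2\sqrt{n_q}$ by (7).

Using (6), $\gamma=1/(4m)$ and Cauchy–Schwarz,
$$\frac18\le\sum_qy_q^*\le\frac1{8m^2}\Big(m\sum_qn_q\Big)^{1/2}+\frac{CN}\Lambda .$$
The last term is at most $1/16$ by (4), so $\sum_qn_q\ge m^3/4$. Since $D_{iq}$ is nondecreasing in $q$, each record is counted at most once. ∎

Let $w$ be the output. Let $w^{(i)}$ be the output, with the same seed, after record $i$ is replaced by a fresh draw from $\mathcal D_U$.

**Lemma 8.** If record $i$ is exposed, then $\|w-w^{(i)}\|>r\lambda(s)$. In the end case, $\lambda(s)\ge2J$.

*Proof.* Let $x'$ be the branch of $\pi(w^{(i)})$. Given $U$, it is independent of record $i$. By (F2), $y_{iq}(x')-y_q^*(x')$ is negligible for every $q$.

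Suppose $\|w-w^{(i)}\|\le r\lambda$. Since $w$ is within $r$ of $\mathcal M$, we get $\|\pi(w)-\pi(w^{(i)})\|\le4r\lambda$. Lemma 2(a) gives $\rho_j(x,x')\le1$, where $j=j(s)\ge s_t$. Lemma 3 applies to $y_{iq}$ and, by averaging, to $y_q^*$. For $q<t$ it gives
$$|y_{iq}(x)-y_q^*(x)|\le9/\omega_{qj}\le9(4k)^{q-t}.$$
Hence $D_{it}\le C\Lambda^{-3}<1/\Lambda$, so the record is not exposed. The last claim follows from $s\ge3J$. ∎

### A.7 Proofs of Theorems 2, 4 and 5

For the empirical statements, form $S$ by repeating each of the $N\le n$ records $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ times. Changing the copies one at a time shows that
$$\sum_i\mathbb E\|w-w^{(i)}\|\le n\bar\Delta,\qquad\|w-w^{(i)}\|\le\frac{2n}N\Delta .\tag{8}$$
For an accurate algorithm, with probability at least $1/4$ the output is stationary and all the negligible errors are small. Call this the good event.

**Theorem 2.** Let $J_0=\lfloor c_0/\alpha\rfloor$. Take $\Lambda$ to be a power of two in $[J_0^5,2J_0^5]$, and set $m=\lfloor J_0/\ell\rfloor$ and $N=J_0^4$. Then (4) holds, $J=\Theta(1/\alpha)$ and $\ell=\Theta(\log(1/\alpha))$.

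On the good event, Lemmas 6–8 leave two possibilities. Either $cN/\ell$ records each move the output by at least $r$, or $m^3/4$ records each move it by at least $2rJ$. By (8),
$$n\bar\Delta\ge c\min\{N/\ell,\ m^3J\}\ge cJ^4/\ell^3.\qquad∎$$

**Theorem 4.** Take $m=1$, and let $\Lambda$ be the largest power of two with $J=\ell\le c_0/\alpha$. Let $N=\min\{n,\lfloor\Lambda/C_0\rfloor\}$. Then (4) holds and $N\ge\min\{n,e^{c/\alpha}\}$.

Since $D_1=0$, Lemma 6 excludes the middle case. On the good event, Lemmas 6 and 7 give at least one exposed record. Lemma 8 and (8) then give $\Delta\ge rJN/n$.

Now suppose the algorithm is full-batch. For $m=1$ the matrices are vectors, and the argument of $\mathrm{cl}$ always lies in $[-3,3]$. So the loss is affine in $G_1$. Unless a record was rescaled, the output depends on the data only through
$$\gamma U_1+\sum_ip_iZ_{i1}.$$
This Gaussian vector is uncorrelated with, and hence independent of, $Z_{i1}-(p_i/\gamma)U_1$. Therefore $a_{i1}-(p_i/\gamma)\langle x_1,u_1\rangle$ is negligible for each $i$.

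If $y_1^*\ge1/8$, then (6) gives $a_{i1}\ge1/(2N)$ for every $i$. By (4) and (7), every record is then exposed. Otherwise Lemma 6 gives $cN$ exposed records. In both cases Lemma 8 and (8) give $\bar\Delta\ge cJN/n$. ∎

**Theorem 5.** Take $m$ and $\Lambda$ as for Theorem 2, and give the learner $N=\lfloor m^3/8\rfloor$ samples. Condition (4) holds, and $N\ge c\alpha^{-3}/\log^3(1/\alpha)$.

For $\mathcal P=\mathcal D_U$, the mass $\nu$ is negligible by (F2). If the output were stationary, Lemma 6 would give $\sum_qy_q^*\ge1/8$. Lemma 7 would then produce $m^3/4>N$ distinct records, which is impossible. So the learner succeeds with probability at most $1/4$ on average over $U$, and hence for some fixed $U$. ∎
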